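# On the Prompt-Length Adaptivity of LISTA-VM in In-Context Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-based Transformer answers prompts of every length with the same weights. Liu et al. (2025) showed that it can recover an $S$-sparse vector in $\mathbb R^d$ from $n$ demonstrations by running LISTA-VM, an unrolled soft-thresholding algorithm. Their rate improves with $n$, but the thresholds in their proof also change with $n$. Once those thresholds are frozen, shrinkage bias prevents longer prompts from improving the rate. We ask whether one set of weights can be nearly optimal at all lengths, and show that a simple one is: take unit steps, halve the threshold at each layer, and double both the step and the threshold of the last layer. The doubled layer performs a Richardson extrapolation without storing a second iterate, which cancels the accumulated bias. For Gaussian prompts of every length $n\gtrsim S\log(ed/S)$, the error then contracts, after a logarithmic delay, by about $2\sqrt{S/n}$ per layer. No first-order method of depth $o(S)$ contracts faster than about $\sqrt{S/n}$, even if it knows $n$ and the support, and LISTA-VM tuned to one length attains this constant. With noisy labels and well-separated coefficients, the same schedule attains the risk $(1+o(1))\sigma^2S/n$ of least squares on the true support.

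## 1 Introduction

In-context learning (ICL) lets a pre-trained Transformer solve a new task from demonstrations in its prompt (Brown et al., 2020). One explanation is that its layers carry out the iterations of an optimization algorithm (von Oswald et al., 2023; Bai et al., 2023). Liu et al. (2025) argue that this algorithm is itself learned, in the sense of learning to optimize (L2O). For sparse recovery, they construct a Transformer that executes a soft-thresholding network called LISTA-VM. They bound its contraction factor per layer by, at best, $O(S\sqrt{\log d/n})$ for prompts with $n\gtrsim S^2\log d$ demonstrations.

Causal masking makes this setting different from classical L2O. One forward pass runs the algorithm on every prefix of the prompt, so all lengths share the same step sizes and thresholds.

This creates a conflict. Short prompts need slowly decreasing thresholds to suppress false detections. But each threshold also shrinks the true coefficients, and this error remains however long the prompt is. In the proof of Liu et al., the thresholds are set from the coherence of the first $n$ measurements. The faster rate for a longer prompt therefore belongs to a different network. This leads to the following question:

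> *Can a single LISTA-VM network converge, at every prompt length, almost as fast as the best first-order method designed for that length?*

We answer it affirmatively. Our contributions are the following.

- First, we show that doubling the last layer of a halving schedule removes the bias of soft thresholding (Theorem 1). The convergence rate then depends on how well conditioned the prompt is, and no longer on how fast the thresholds decrease.

- Second, we deduce that one network contracts by about $2\sqrt{S/n}$ per layer at every length $n\gtrsim S\log(ed/S)$ (Theorem 2). This improves the factor of Liu et al. by $\sqrt{S\log d}$ and their prompt length by a factor of order $S$.

- Third, we identify $\sqrt{S/n}$ as the best possible factor. The lower bound covers LISTA-VM with arbitrary matrices, and every other method that uses one gradient per layer (Theorem 3). Scalar steps tuned to one length attain it (Theorem 4). Serving all lengths thus costs asymptotically at most one bit of accuracy per layer.

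- Finally, we show that with noisy labels the same schedule predicts as well as an oracle that knows the support, at every sufficiently large length (Theorem 5).

## 2 Related Works

**ICL for Sparse Recovery.** Bai et al. (2023) implement proximal gradient descent for the LASSO in context and obtain excess risk of order $\sigma^2S\log d/n$. The more recent constructions of Tire et al. (2026) and Cheng et al. (2026) also use proximal gradient steps. The closest work is Liu et al. (2025), whose architecture we leave unchanged. Transformers can also run second-order methods (Fu et al., 2024), which are outside the scope of our lower bound.

**Threshold Schedules and Shrinkage Bias.** Geometrically decreasing thresholds are classical (Hale et al., 2008; Jiao et al., 2017), and they underlie the linear convergence of learned ISTA (Chen et al., 2018; Liu et al., 2019). Our Lemma 1 is an argument of this kind, close to Theorem 1 of Ndaoud (2020). In such analyses the error bound is proportional to the current threshold.

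Faster or adaptive convergence has been obtained by changing the layer. Examples include support selection (Chen et al., 2018), gates that compensate for shrinkage (Wu et al., 2020), and instance-dependent thresholds and momentum (Chen et al., 2021). Projected gradient descent contracts by $O(\sqrt{S\log(ed/S)/n})$ when it is given the exact $\ell_1$ norm of the signal (Oymak et al., 2018). In the noisy case, bias keeps the LASSO from the oracle risk (Bellec, 2018), whereas hard thresholding attains it (Ndaoud, 2020). We use only soft thresholding with preset scalars.

**Extrapolation and Step Sizes.** Extrapolating the LASSO path to zero penalty is known to remove its bias (Osher et al., 2016; Deledalle et al., 2017), and Bach (2021) studies Richardson extrapolation more broadly. These procedures combine several solutions or use a derivative. To our knowledge, it has not been observed that one ordinary soft-thresholding layer performs the extrapolation. The Chebyshev steps in Theorem 4 go back to Young (1953), and were connected to unrolling by Takabe and Wadayama (2020).

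**First-order Lower Bounds.** Celentano et al. (2020) and Montanari and Wu (2022) determine the best first-order error for a fixed number of iterations in a proportional limit. Braverman et al. (2020) prove gradient-query lower bounds for linear regression. Theorem 3 is a finite-sample bound in the same spirit. It allows growing depth and weights of any size.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. For an index set $E$, the symbols $v_E$, $X_E$ and $T_{EE}$ denote a subvector, a set of columns and a principal submatrix. The soft threshold $\mathcal S_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$ acts coordinatewise. It is $1$-Lipschitz and satisfies $2\mathcal S_{\theta/2}(x)=\mathcal S_\theta(2x)$.

### 3.1 In-context Sparse Recovery

A prompt of length $n$ consists of $X\in\mathbb R^{n\times d}$, labels $y=X\beta^*+\omega$ and a query $x_{n+1}$. The signal $\beta^*$ has support $\mathbb S$ of size $S\ge1$, sign vector $s\in\{\pm1\}^{\mathbb S}$ and smallest nonzero magnitude $\beta_{\min}$. The signal and the noise $\omega$ are independent of $X$.

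**Assumption 1.** We have $\|\beta^*\|_\infty\le b$, and $k_0$ is a positive integer with $b\sqrt S\,2^{-k_0}\le\beta_{\min}$.

Every bounded sparse signal satisfies this for some $k_0$. If its nonzero entries are standard Gaussian, as in the experiments of Liu et al., then $k_0=O(\log(2S/\delta))$ suffices with probability $1-\delta$.

The rows of $X$ are independent with covariance $\Sigma$. In the *Gaussian design* they are $\mathcal N(0,I)$. In the *sub-Gaussian design* they are distributed as $\Sigma^{1/2}z$, where $z$ is isotropic with sub-Gaussian norm at most $\tau$, and $\Sigma\succ0$ has condition number at most $\kappa$. For $\delta\in(0,1)$, put
$$L=\log(ed/S),\qquad R=\sqrt S+\sqrt{2\log(6/\delta)}.$$

### 3.2 LISTA-VM

Starting from $\beta^{(1)}=0$, LISTA-VM applies $K$ layers of the form
$$\beta^{(k+1)}=\mathcal S_{\theta^{(k)}}\Big(\beta^{(k)}-\frac1{2n+1}M^{(k)}X^\top\big(X\beta^{(k)}-y\big)\Big).\tag{1}$$
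We denote its output by $\hat\beta$. A layer has *step* $\gamma$ and *level* $\lambda$ if $M^{(k)}=2\gamma\Sigma^{-1}$ and $\theta^{(k)}=\gamma\lambda$.

For any sequence of such layers, Liu et al. (2025, Section 4.3) construct a $K$-layer ReLU decoder with four heads and embedding dimension $2d+2$. On bounded prompts, its token $2n+1$ carries (1) for every prefix length $n$. Boundedness only determines one masking constant, which can be chosen to cover any finite context window with any desired probability. We therefore state all results for (1).

## 4 A Doubled Layer Removes the Bias of Soft Thresholding

### 4.1 The Schedule

**Definition 1 (Halve-and-double schedule).** Layer $k$ has level $\lambda_k=b\,2^{-k-1}$. Layers $1,\dots,K-1$ have step $1$, and layer $K$ has step $2$.

These scalars do not depend on $n$, $d$, $S$ or $k_0$. To analyze them, set
$$A=\frac{2}{2n+1}\Sigma^{-1}X^\top X,\qquad T=I-A,\qquad \xi=\frac2{2n+1}\Sigma^{-1}X^\top\omega .$$
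Let $\mathcal E_j$ consist of the index sets that contain $\mathbb S$ and at most $j$ other indices, and define
$$\eta_j=\max_{E\in\mathcal E_j}\|T_{EE}\|,\qquad \nu_j=\max_{E\in\mathcal E_j}\|\xi_E\|.$$
Both are nondecreasing in $j$. When $\Sigma=I$, the number $\eta_0$ is the contraction factor of unit-step gradient descent on the true support.

### 4.2 LISTA-VM Can Provably Extrapolate

**Theorem 1 (Bias cancellation).** Suppose that Assumption 1 holds and that some integer $0\le f<S$ satisfies
$$4\sqrt S\,\eta_{2f+1}+\nu_{f+1}/\lambda_K\le\sqrt{f+1}.\tag{2}$$
Then the halve-and-double schedule gives $\|\hat\beta-\beta^*\|\le12\sqrt S\lambda_K$. If also $\omega=0$ and $K\ge k_0$, then
$$\|\hat\beta-\beta^*\|\le4\beta_{\min}\,\eta_{3f}^{\,K-k_0}.$$

*Main obstacle and idea of the proof.* Let $\beta^{(K+1)}$ now denote the output that the last layer would give with step $1$. Every unit-step iterate has error of order $\sqrt S\lambda_k$. After $k_0$ layers, however, the signs on $\mathbb S$ are correct, and the recursion becomes homogeneous in the error and the threshold. The extrapolates $2\beta^{(k+1)}-\beta^{(k)}$ then converge at the rate $\eta_{3f}$.

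The obstacle is that (1) cannot store two iterates. It does not need to. Write $\lambda_K\zeta$ for the amount that thresholding removes when producing $\beta^{(K+1)}$. Doubling the step gives the identity
$$\hat\beta=\mathcal S_{2\lambda_K}\big(2\beta^{(K+1)}-\beta^{(K)}+2\lambda_K\zeta\big).\tag{3}$$
Since $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\beta^*$, we also have $\beta^*=\mathcal S_{2\lambda_K}(\beta^*+2\lambda_K\zeta)$. Hence $\hat\beta$ is at least as accurate as the extrapolate. The full proof is in Appendix A.

**Remark 1 (Role of the last layer).** In the noiseless case with $K\ge k_0$, the same proof gives
$$\|\beta^{(K+1)}-\beta^*\|\ge(1-4\eta_f)\sqrt S\lambda_K .$$
Without doubling, even an infinitely long prompt gains only one bit per layer.

**Remark 2 (Restricted isometries).** The integer $f$ bounds the number of false detections and appears only in the analysis. Take $\Sigma=I$, $\omega=0$ and $f=S-1$. Condition (2) then holds for all supports whenever the normalized matrix has restricted isometry constant $\delta_{3S}\le1/4$. The contraction factor is at most its actual constant $\delta_{4S}$, which the network is never told.

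## 5 Performance of LISTA-VM across Prompt Lengths

We first apply Theorem 1 to random noiseless prompts. We then show that the resulting rate is nearly optimal, and finally turn to noisy labels.

### 5.1 Sparse Vector Estimation

**Theorem 2 (One network for all lengths).** For each $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Under Assumption 1 and the noiseless Gaussian design, for every $n\ge CR^2L$, with probability at least $1-\delta$, the halve-and-double schedule of every depth $K\ge k_0$ satisfies
$$\|\hat\beta-\beta^*\|\le4\beta_{\min}\Big(\frac{(2+\varepsilon)R}{\sqrt n}\Big)^{K-k_0}.$$
The same holds for the sub-Gaussian design, with $C$ and $2+\varepsilon$ replaced by constants that depend only on $\tau$ and $\kappa$.

*Main obstacle and idea of the proof.* Taking $f=S-1$ leaves a factor $\sqrt L$ in the rate, while $f=0$ requires $n\gtrsim S^2$. We take $f$ to be a small multiple of $S/L$. Condition (2) then holds with $n$ of order $R^2L$, and there are too few false detections to affect the leading term of $\eta_{3f}$. Details are in Appendix B.

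**Remark 3 (The delay).** Some dependence on the size of the signal is unavoidable. A layer with a fixed positive threshold outputs zero for all sufficiently small signals, which discards the work of the preceding layers. If no threshold is positive, the estimate is linear in $y$ and cannot recover all sparse vectors when $n<d$.

### 5.2 Optimality of the Rate

**Definition 2 ($K$-query method).** The method is given $n$, $y$, $\mathbb S$ and all columns of $X$ outside $\mathbb S$. In each of $K$ rounds it chooses $v$ and receives $X_{\mathbb S}v$, and then chooses $u$ and receives $X_{\mathbb S}^\top u$. Its choices and its output are arbitrary measurable, possibly randomized, functions of what it has seen.

One round suffices to compute $X^\top(X\beta-y)$. The definition therefore includes (1) with arbitrary $M^{(k)}$ and $\theta^{(k)}$. It also allows momentum, hard thresholding and data-dependent parameters.

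**Theorem 3 (Lower bound).** Consider the noiseless Gaussian design, and let $\beta^*_{\mathbb S}$ have a rotation-invariant law on $\mathbb R^S\setminus\{0\}$. Let $0<\varepsilon<1/4$, $1\le K\le\varepsilon S/2$ and $n\ge S/\varepsilon^2$. For every $K$-query method, with probability at least $1-3(K+1)e^{-\varepsilon^2S/8}$,
$$\|\hat\beta-\beta^*\|\ge\|\beta^*\|\Big((1-4\varepsilon)\sqrt{S/n}\Big)^K .$$

LISTA-VM attains this constant if its scalars may depend on the length.

**Theorem 4 (The optimal constant at one length).** For each $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Let
$$n\ge C\big(R^2L+S\log(2d/\delta)\big),\qquad k_1=k_0+3+\lceil\tfrac12\log_2S\rceil,\qquad K\ge k_1+2 .$$
There are steps and levels, depending only on $n,S,b,k_0,K,\varepsilon,\delta$, such that under Assumption 1 and the noiseless Gaussian design, with probability at least $1-2\delta$,
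$$\|\hat\beta-\beta^*\|\le\beta_{\min}\Big(\frac{(1+\varepsilon)R}{\sqrt n}\Big)^{K-k_1-1}.$$

Both theorems are proved in Appendix C. Together with Theorem 2, they give the following comparison.

**Corollary 1 (At most one bit per layer).** Consider the noiseless Gaussian design with standard Gaussian nonzero coefficients. Suppose that
$$S\to\infty,\qquad n/(SL)\to\infty,\qquad \log S\cdot\log(n/S)\ll K\ll S,$$
and put $Q=\|\hat\beta-\beta^*\|^{1/K}\big/\sqrt{S/n}$. In probability:

1. every $K$-query method has $Q\ge1-o(1)$;
2. the halve-and-double schedule with $b=2\sqrt{\log S}$ has $Q\le2+o(1)$;
3. if $n/(S\log d)\to\infty$, a scalar schedule tuned to $n$ has $Q=1+o(1)$.

*Proof.* Take $\delta=1/S$, so that $R=(1+o(1))\sqrt S$. With probability tending to one, $\|\beta^*\|_\infty\le2\sqrt{\log S}$, $\beta_{\min}\ge S^{-2}$ and $\|\beta^*\|\ge1$. We may thus take $k_0$ and $k_1$ of order $\log S$. After taking $K$-th roots, the delays and prefactors in Theorems 2–4 cost a factor $1+o(1)$. Now let $\varepsilon\to0$ slowly. ∎

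### 5.3 Label Prediction under Noise

The query read-out of Liu et al. returns $\hat y_{n+1}=x_{n+1}^\top\hat\beta$. For a Gaussian query, its excess squared loss is $\|\hat\beta-\beta^*\|^2$. With noise, we stop halving at the level required by the shortest prompt.

**Theorem 5 (Oracle risk at all lengths).** For each $\varepsilon\in(0,1]$ there are constants $C_1,C_2$ with the following property. Consider the Gaussian design with $\|\omega\|\le\sigma\sqrt n$, where $\sigma>0$, and let Assumption 1 hold. Suppose that
$$N_0\ge C_2R^2L,\qquad \beta_{\min}\ge C_2\lambda_*,\qquad\text{where }\ \lambda_*=\sigma\sqrt{\frac{R^2L}{SN_0}} .$$
Let $K$ be the largest integer with $\lambda_K\ge C_1\lambda_*$. For every $n\ge N_0$, with probability at least $1-\delta$, the halve-and-double schedule satisfies
$$\mathbb E_{x_{n+1}}\big(\hat y_{n+1}-x_{n+1}^\top\beta^*\big)^2=\|\hat\beta-\beta^*\|^2\le(1+\varepsilon)^2\,\frac{\sigma^2R^2}{n}.$$

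The proof is in Appendix D.

**Remark 4 (Comparison with the oracle).** With Gaussian noise of variance $\sigma^2$, least squares on the true support has risk $\sigma^2S/(n-S-1)$. Theorem 5 matches its leading constant when $\log(1/\delta)=o(S)$, with a depth and thresholds that stay fixed as $n\to\infty$. The condition on $\beta_{\min}$ then has order $\sigma\sqrt{L/N_0}$. This is the order that any estimator needs to attain the oracle risk at length $N_0$ (see Ndaoud, 2020).

## 6 Conclusion

Fixed thresholds need not give LISTA-VM a fixed convergence rate. One doubled layer cancels their bias, so that a single network is within a factor of two per layer of the best first-order method for each length, and attains the oracle risk under noise. We have not determined whether length-independent weights can remove this factor of two. Our results are constructions, and we make no claim that pre-training finds them.

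# Supplementary Materials

## A Deferred Proofs in Section 4

Throughout this appendix, Assumption 1 and condition (2) hold. Let $\beta^{(1)},\dots,\beta^{(K+1)}$ be the iterates with unit steps and levels $\lambda_k$. Put
$$e^{(k)}=\beta^{(k)}-\beta^*,\qquad z^{(k)}=Te^{(k)}+\xi,$$
so that $\beta^{(k+1)}=\mathcal S_{\lambda_k}(\beta^*+z^{(k)})$. Let $\zeta^{(k)}$ be the vector $(\beta^*+z^{(k)})/\lambda_k$ clipped coordinatewise to $[-1,1]$. Then
$$e^{(k+1)}=z^{(k)}-\lambda_k\zeta^{(k)}.\tag{4}$$
The extrapolation error and the sign defect are
$$\Delta^{(k)}=2e^{(k+1)}-e^{(k)},\qquad D_k=\lambda_k\|\zeta^{(k)}_{\mathbb S}-s\|.$$

**Lemma 1.** For $k\le K+1$, the vector $e^{(k)}$ is supported in a set of $\mathcal E_f$, and $\|e^{(k)}\|\le4\sqrt S\lambda_k$. For $k\le K$, we have $\|z^{(k)}_{\mathbb S}\|\le\sqrt S\lambda_k$ and $\|\Delta^{(k)}\|\le8\sqrt S\lambda_k$.

*Proof.* The first claim holds for $k=1$, since $e^{(1)}=-\beta^*$ and $4\lambda_1=b$. Suppose it holds for some $k\le K$. For $E\in\mathcal E_{f+1}$, the union of $E$ with the support of $e^{(k)}$ lies in $\mathcal E_{2f+1}$. By (2) and $\lambda_k\ge\lambda_K$,
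$$\|z^{(k)}_E\|\le4\sqrt S\lambda_k\,\eta_{2f+1}+\nu_{f+1}\le\sqrt{f+1}\,\lambda_k\le\sqrt S\lambda_k .\tag{5}$$

If $f+1$ indices outside $\mathbb S$ had $|z^{(k)}_j|>\lambda_k$, they would violate (5). So $e^{(k+1)}$ is supported in some $E\in\mathcal E_f$. Moreover, $|e^{(k+1)}_j|\le|z^{(k)}_j|+\lambda_k\mathbf 1\{j\in\mathbb S\}$. Hence
$$\|e^{(k+1)}\|\le2\sqrt S\lambda_k=4\sqrt S\lambda_{k+1},$$
which completes the induction. The other two claims follow from (5) and the triangle inequality. ∎

**Lemma 2.** Let $k\le K$. If $k\ge k_0$, then $D_k=0$. If $2\lambda_k\le\beta_{\min}$, then $D_k\le4\lambda_k\|z^{(k)}_{\mathbb S}\|/\beta_{\min}$.

*Proof.* An index $j\in\mathbb S$ with $\zeta^{(k)}_j\ne s_j$ has $|z^{(k)}_j|>\beta_{\min}-\lambda_k$. For $k\ge k_0$ this contradicts Lemma 1, because
$$(\sqrt S+1)\lambda_k\le b\sqrt S\,2^{-k}\le\beta_{\min}.$$
If $2\lambda_k\le\beta_{\min}$, there are at most $4\|z_{\mathbb S}^{(k)}\|^2/\beta_{\min}^2$ such indices, and each has $|\zeta_j^{(k)}-s_j|\le2$. ∎

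**Lemma 3.** For $k\le K-1$,
$$\|\Delta^{(k+1)}\|\le\eta_{3f}\|\Delta^{(k)}\|+\nu_{3f}+D_k+2D_{k+1}.\tag{6}$$
Furthermore,
$$\|\hat\beta-\beta^*\|\le\|\Delta^{(K)}\|+2D_K.\tag{7}$$

*Proof.* Put $w=2z^{(k+1)}-z^{(k)}=T\Delta^{(k)}+\xi$. For $j\notin\mathbb S$, the relation $\lambda_k=2\lambda_{k+1}$ gives
$$|\Delta^{(k+1)}_j|=\big|\mathcal S_{\lambda_k}(2z_j^{(k+1)})-\mathcal S_{\lambda_k}(z_j^{(k)})\big|\le|w_j|.$$
For $j\in\mathbb S$, equation (4) gives
$$\Delta_j^{(k+1)}=w_j-\lambda_k\big(\zeta_j^{(k+1)}-\zeta_j^{(k)}\big).$$
By Lemma 1, one set $E\in\mathcal E_{3f}$ contains the supports of $e^{(k)}$, $e^{(k+1)}$ and $e^{(k+2)}$. Therefore
$$\|\Delta^{(k+1)}\|\le\|w_E\|+\lambda_k\|\zeta^{(k+1)}_{\mathbb S}-\zeta^{(k)}_{\mathbb S}\|.$$
The first term is at most $\eta_{3f}\|\Delta^{(k)}\|+\nu_{3f}$, and the second is at most $D_k+2D_{k+1}$. This proves (6).

By (4), the argument of the soft threshold in the doubled layer is
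$$\beta^{(K)}-2(Ae^{(K)}-\xi)=\beta^*+2z^{(K)}-e^{(K)}=\beta^*+\Delta^{(K)}+2\lambda_K\zeta^{(K)},$$
which is identity (3). Let $\tilde\zeta$ equal $s$ on $\mathbb S$ and $\zeta^{(K)}$ elsewhere. Then $\mathcal S_{2\lambda_K}(\beta^*+2\lambda_K\tilde\zeta)=\beta^*$. Since $\mathcal S_{2\lambda_K}$ is $1$-Lipschitz, (7) follows. ∎

*Proof of Theorem 1.* We always have $D_K\le2\sqrt S\lambda_K$, so (7) and Lemma 1 give the first bound.

Now let $\omega=0$ and $K\ge k_0$. By Lemma 2, $D_k=0$ for $k_0\le k\le K$. Iterating (6) and applying (7) gives
$$\|\hat\beta-\beta^*\|\le\eta_{3f}^{K-k_0}\|\Delta^{(k_0)}\|.$$
Finally, $\|\Delta^{(k_0)}\|\le8\sqrt S\lambda_{k_0}\le4\beta_{\min}$. ∎

Remark 1 follows from $e^{(K+1)}_{\mathbb S}=z^{(K)}_{\mathbb S}-\lambda_Ks$ and $\|z^{(K)}_{\mathbb S}\|\le4\eta_f\sqrt S\lambda_K$.

## B Deferred Proofs in Section 5.1

Write $t=\sqrt{2\log(6/\delta)}$, so that $R=\sqrt S+t$. Let $H(x)=x\log(ed/x)$, with $H(0)=0$. On $[0,d]$ this function is increasing and satisfies $H(x)\ge x$. Put
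$$r_j=\frac{R+3\sqrt{H(j)}}{\sqrt n}.$$

**Lemma 4.** Let $0\le j\le d$ and $r_j\le1$. Each of the following holds with probability at least $1-\delta/2$.

(a) In the Gaussian design with $\|\omega\|\le\sigma\sqrt n$, we have $\eta_j\le2r_j+2r_j^2$ and $\nu_j\le\sigma r_j$.

(b) In the sub-Gaussian design, $\eta_j\le C_{\tau,\kappa}\,r_j$.

*Proof.* There are at most $e^{H(j)}$ sets in $\mathcal E_j$.

(a) Put $x=t+\sqrt{2H(j)}$. Each $E\in\mathcal E_j$ has $\sqrt{|E|}+x\le\sqrt n\,r_j$. The singular values of $X_E$ lie within $\sqrt{|E|}+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Gaussian concentration, conditional on $\omega$, gives $\|X_E^\top\omega\|\le\|\omega\|(\sqrt{|E|}+x)$, except with probability $e^{-x^2/2}$.

The total failure probability is at most $3e^{H(j)-x^2/2}\le\delta/2$. Otherwise $\nu_j\le\sigma r_j$ and
$$\eta_j\le2r_j+r_j^2+\frac1{2n+1}\le2r_j+2r_j^2,$$
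where we used $r_j^2\ge1/n$.

(b) For unit vectors $u,v$ and a row $x$, the variable $(u^\top\Sigma^{-1}x)(x^\top v)$ has mean $u^\top v$ and sub-exponential norm at most $\tau^2\sqrt\kappa$. By Bernstein's inequality, its empirical mean is within $C\tau^2\sqrt\kappa\,r_j$ of $u^\top v$, except with probability $2e^{-5nr_j^2}$. Here $C$ is an absolute constant.

The norm of a matrix on $\mathbb R^E$ is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere, and there is such a net with at most $9^{|E|}$ points (Vershynin, 2018, Chapter 4). Since $nr_j^2\ge|E|+H(j)+t^2$, a union bound over sets and pairs of net points has total probability at most $\delta/2$. The normalization by $2n+1$ adds at most $1/(2n+1)\le r_j$. ∎

**Lemma 5.** For each $\varepsilon\in(0,1]$ there are constants $c\le1/3$, $C_0$ and $C$ with the following property. Let $f=\lfloor cS/L\rfloor$ and $n\ge CR^2L$. In the Gaussian design with $\|\omega\|\le\sigma\sqrt n$, with probability at least $1-\delta$,
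$$4\sqrt S\,\eta_{2f+1}\le\tfrac12\sqrt{f+1},\qquad \eta_{3f}\le\frac{(2+\varepsilon)R}{\sqrt n},\tag{8}$$
$$\nu_{2f+1}\le C_0\sigma\sqrt{f+1}\sqrt{\frac{R^2L}{Sn}},\qquad \nu_{3f}\le\Big(1+\frac\varepsilon4\Big)\frac{\sigma R}{\sqrt n}.\tag{9}$$

*Proof.* Put $x=cS/L$ and $\ell=2+\log(1/c)$. Since $L\ge1$,
$$\log(ed/x)=L+\log L+\log(1/c)\le\ell L .$$
We have $f\le x<f+1$, and both $3f$ and $2f+1$ are at most $S$. It follows that
$$H(3f)\le H(3x)\le3c\ell S,\qquad H(2f+1)\le2(f+1)\ell L .$$

Choose $c$ so small that $3\sqrt{3c\ell}\le\varepsilon/4$. Using $R\ge\sqrt S$ and $f+1\ge cS/L$, we obtain
$$r_{3f}\le\Big(1+\frac\varepsilon4\Big)\frac R{\sqrt n},\qquad r_{2f+1}\le C_0\sqrt{\frac{f+1}S}\sqrt{\frac{R^2L}n},\tag{10}$$
where $C_0=c^{-1/2}+3\sqrt{2\ell}$.

For large $C$, these bounds give $r_{3f}\le\varepsilon/5$ and $r_{2f+1}\le\frac1{32}\sqrt{(f+1)/S}$. Now apply Lemma 4(a) with $j=3f$ and $j=2f+1$. ∎

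*Proof of Theorem 2.* In the Gaussian design, (8) implies (2), because $\omega=0$. Theorem 1 gives the claim.

In the sub-Gaussian design, combine (10) for $\varepsilon=1$ with Lemma 4(b). If $n/(R^2L)$ exceeds a constant depending on $\tau$ and $\kappa$, then $4\sqrt S\eta_{2f+1}\le\sqrt{f+1}$ and $\eta_{3f}\le2C_{\tau,\kappa}R/\sqrt n$. Theorem 1 applies again. ∎

## C Deferred Proofs in Section 5.2

### C.1 Proof of Theorem 3

Write $Z=X_{\mathbb S}$ and $\beta=\beta^*_{\mathbb S}$. We condition on the other columns and on the method's randomness, which are independent of $(Z,\beta)$.

We may assume that the queries $u$ are orthonormal. Indeed, we can ask for the normalized new component of each query and recover the intended answer by linearity. If that component vanishes, we ask for any new orthogonal direction.

At each moment, let $V\subseteq\mathbb R^S$ be spanned by the earlier queries $v$ and the earlier answers $Z^\top u$. Let $p$ be the projection of $\beta$ onto $V^\perp$. Initially $p=\beta$. We treat $\hat\beta_{\mathbb S}$ as one final query $v$, after which $\|\hat\beta-\beta^*\|\ge\|p\|$. It remains to bound how much each query can reduce $\|p\|$. Put $m=S-2K\ge(1-\varepsilon)S$.

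**Step 1: the unexplored direction is uniform.** An orthogonal matrix $O$ acts by $(Z,\beta)\mapsto(ZO^\top,O\beta)$. We claim that the law of $(Z,\beta)$ given the transcript is invariant under the subgroup that fixes $V$ pointwise.

We use the following fact. If a law is invariant under a compact group and $a$ is an equivariant statistic, then the conditional law given $a$ can be chosen invariant under the stabilizer of $a$. To see this, take any version $\pi_a$ and replace it by the Haar average $\int(O^{-1})_*\pi_{Oa}\,dO$. This is again a version, and it is equivariant.

The claim holds initially because $y=Z\beta$ is invariant. An answer $Zv$ is invariant under the subgroup fixing $V+\mathbb Rv$. An answer $a=Z^\top u$ transforms as $a\mapsto Oa$, and its stabilizer is the subgroup fixing $V+\mathbb Ra$. The claim follows by induction. In particular, $p/\|p\|$ is conditionally uniform on the unit sphere of $V^\perp$.

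**Step 2: queries $v$.** If $v\in V$, nothing changes. Otherwise let $\bar v$ be the normalized projection of $v$ onto $V^\perp$. Adding $v$ multiplies $\|p\|$ by $(1-\langle\bar v,p/\|p\|\rangle^2)^{1/2}$.

Since $\dim V^\perp\ge m$, Step 1 and concentration on the sphere show that the inner product has magnitude at most $\varepsilon$, except with probability $2e^{-m\varepsilon^2/2}$. The factor is then at least $1-\varepsilon^2$.

**Step 3: queries $u$.** Let $a=Z^\top u$. Let $a'$ and $g$ be its projections onto $V^\perp$ and $(V+\mathbb R\beta)^\perp$, respectively. Adding $a$ multiplies $\|p\|$ by the sine of the angle between $p$ and $a'$, which is
$$\|g\|/\|a'\|\ge\|g\|/\|Z\|.$$

Condition now on $\beta$ as well as on the earlier transcript. Let $U$ be the span of the earlier queries $u$, and let $W$ be the span of $\beta$ and the earlier queries $v$. All observations so far are adaptively chosen linear functions of $Z$. By successive Gaussian conditioning, as in Bayati and Montanari (2011), the block of $Z$ from $W^\perp$ to $U^\perp$ is still standard Gaussian.

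We have $u\in U^\perp$ and $(V+\mathbb R\beta)^\perp\subseteq W^\perp$. Hence $g$ is standard Gaussian on a space of dimension at least $m$. The bound $\mathbb P(\chi_m^2\le(1-\varepsilon)m)\le e^{-m\varepsilon^2/4}$ gives $\|g\|\ge(1-\varepsilon)\sqrt S$, except with that probability.

**Step 4: conclusion.** Except with probability $e^{-S/2}$,
$$\|Z\|\le\sqrt n+2\sqrt S\le(1+2\varepsilon)\sqrt n .$$
There are $K$ queries $u$ and $K+1\le2K$ queries $v$. All the preceding events hold together with probability at least $1-3(K+1)e^{-\varepsilon^2S/8}$. On their intersection,
$$\|\hat\beta-\beta^*\|\ge\|\beta\|\left(\frac{(1-\varepsilon^2)^2(1-\varepsilon)}{1+2\varepsilon}\sqrt{\frac Sn}\right)^K\ge\|\beta\|\left((1-4\varepsilon)\sqrt{\frac Sn}\right)^K.\qquad∎$$

### C.2 Proof of Theorem 4

Put $\rho=(2+\varepsilon)R/\sqrt n$ and $m=K-k_1-1$. For large $C$ we have $\rho\le1/6$ and $\rho^2\le\varepsilon/2$.

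**The schedule.** Use $k_1$ unit steps, then the $m$ steps $1/a_i$, where
$$a_i=1-\rho\cos\frac{(2i-1)\pi}{2m},\qquad i=1,\dots,m,$$
and finally one step equal to $2$. The first level is $\lambda_1=b/4$. A layer with step $\gamma$ and level $\lambda$ is followed by the level $\lambda'=(1-\gamma/2)\lambda$. In particular, the first $k_1$ layers are the halving layers of Appendix A.

**A reference trajectory.** We work on the event (8). It gives $\eta_{2f+1}\le1/8$ and $\|I-G\|\le\rho$, where $G=A_{\mathbb{SS}}$. Let $v$ be supported on $\mathbb S$ with $(G-\frac12I)v_{\mathbb S}=-s$, and put $\zeta=\frac12v-Av$. Then $\|v\|\le3\sqrt S$ and $\zeta_{\mathbb S}=s$.

We bound the other entries of $\zeta$ by the conditioning argument of Wainwright (2009). Given any $X_{\mathbb S}$ with $\|I-G\|\le\rho$, each of them is centered Gaussian with variance at most $v_{\mathbb S}^\top Gv_{\mathbb S}/n\le11S/n$. Thus $|\zeta_j|\le1/2$ for all $j\notin\mathbb S$, except with probability $2de^{-n/(88S)}\le\delta$.

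Write the input of a layer as $\beta^*+\lambda v+h$ and its output as $\beta^*+\lambda'v+h'$. By the definition of $\zeta$, the output equals
$$\mathcal S_{\gamma\lambda}\big(\beta^*+\lambda'v+\gamma\lambda\zeta+w\big),\qquad w=(I-\gamma A)h .$$
This has three consequences:

- (i) If $\lambda'\|v\|\le\beta_{\min}$, then $w=0$ gives $h'=0$. By the Lipschitz property, $|h'_j|\le|w_j|$ for all $j$.
- (ii) If $j\notin\mathbb S$ and $|w_j|\le\gamma\lambda/2$, then $h_j'=0$.
- (iii) If $\lambda'\|v\|+\|w_{\mathbb S}\|\le\beta_{\min}$, then $h'_{\mathbb S}=w_{\mathbb S}$.

**The halving layers.** Let $h^{(k)}$ be the value of $h$ at layer $k$. By Lemma 1, each $h^{(k)}$ with $k\le k_1+1$ is supported in a set of $\mathcal E_f$, and $\|h^{(k_0)}\|\le7\sqrt S\lambda_{k_0}$.

For $k_0\le k\le k_1$, we have $3\sqrt S\lambda_{k+1}\le\beta_{\min}$, so (i) gives
$$\|h^{(k+1)}\|\le\eta_{2f}\|h^{(k)}\|\le\tfrac14\|h^{(k)}\|.$$
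The ratio $\|h^{(k)}\|/\lambda_k$ thus at least halves at each layer. By the choice of $k_1$, it is at most $1$ for $k=k_1$ and for $k=k_1+1$.

At layer $k_1$, every $j\notin\mathbb S$ has $|w_j|\le\eta_{f+1}\lambda_{k_1}\le\lambda_{k_1}/2$. By (ii), $h^{(k_1+1)}$ is supported on $\mathbb S$.

**The remaining layers.** Suppose that $h$ is supported on $\mathbb S$ and that $\|h\|\le\lambda\le\lambda_{k_1+1}$. For any step $0<\gamma\le2$ and any $j\notin\mathbb S$, we have $|w_j|\le\gamma\eta_1\lambda\le\gamma\lambda/2$. Also $\|I-\gamma G\|\le2$, so
$$\lambda'\|v\|+\|w_{\mathbb S}\|\le5\sqrt S\lambda_{k_1+1}\le\beta_{\min}.$$
By (ii) and (iii), $h'$ is supported on $\mathbb S$ and $h'_{\mathbb S}=(I-\gamma G)h_{\mathbb S}$.

For $\gamma=1/a_i$,
$$\|I-\gamma G\|\le2\rho\gamma\le(\tfrac12-\rho)\gamma\le1-\gamma/2 .$$
Hence $\|h'\|\le\lambda'$, and the hypothesis persists up to the last layer. In that layer $\lambda'=0$. So $\hat\beta$ is supported on $\mathbb S$ and
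$$(\hat\beta-\beta^*)_{\mathbb S}=(I-2G)\prod_{i=1}^m\big(I-G/a_i\big)\,h^{(k_1+1)}_{\mathbb S}.$$

The product equals $\mathsf C_m((I-G)/\rho)/\mathsf C_m(1/\rho)$, where $\mathsf C_m$ is the Chebyshev polynomial of the first kind. Its norm is at most $2q^m$, where
$$q=\frac{\rho}{1+\sqrt{1-\rho^2}}\le\frac\rho{2-\rho^2}\le\frac{(1+\varepsilon)R}{\sqrt n}.$$
We conclude that $\|\hat\beta-\beta^*\|\le4\lambda_{k_1+1}q^m\le\beta_{\min}q^m$. ∎

## D Deferred Proofs in Section 5.3

*Proof of Theorem 5.* Take $f$ and $C_0$ from Lemma 5, and set $C_1=2C_0$. We choose $C_2$ large in terms of $\varepsilon$, $C_1$ and the constant $C$ of that lemma. We work on the event where (8) and (9) hold.

Since $n\ge N_0$,
$$\nu_{f+1}\le C_0\sqrt{f+1}\,\lambda_*\le\tfrac12\sqrt{f+1}\,\lambda_K .$$
Together with (8), this gives (2). We have $K\ge2$, because $\lambda_2=b/8\ge C_2\lambda_*/8\ge C_1\lambda_*$. By the maximality of $K$, we also have $\lambda_K<2C_1\lambda_*$.

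Put $\alpha=\sigma R/\sqrt n$. Combining (7), (6) with $k=K-1$, and Lemma 1 yields
$$\|\hat\beta-\beta^*\|\le\nu_{3f}+16\,\eta_{3f}\sqrt S\lambda_K+D_{K-1}+4D_K.\tag{11}$$
By (9), the first term is at most $(1+\varepsilon/4)\alpha$.

For the second term, we have $\eta_{3f}\le3R/\sqrt n$ and $\sqrt S\lambda_K\le2C_1\sigma/\sqrt{C_2}$. It is therefore at most $96C_1\alpha/\sqrt{C_2}\le\varepsilon\alpha/4$.

For $k\in\{K-1,K\}$, the same estimates give
$$\|z_{\mathbb S}^{(k)}\|\le8\,\eta_{3f}\sqrt S\lambda_K+\nu_{3f}\le2\alpha .$$
Also $\lambda_k/\beta_{\min}\le4C_1/C_2\le1/2$. Lemma 2 now gives $D_k\le32C_1\alpha/C_2$. The last two terms of (11) thus total at most $160C_1\alpha/C_2\le\varepsilon\alpha/2$.

Adding these bounds gives $\|\hat\beta-\beta^*\|\le(1+\varepsilon)\alpha$. The formula for the prediction loss holds because $x_{n+1}$ is isotropic and independent of the demonstrations. ∎
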